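# The Measurement Cost of Negative Eigenvalues in Sparse Recovery on Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear measurements nuclear norm minimization needs in order to recover every element of a Euclidean Jordan algebra of rank $r$ with at most $p$ positive and $q$ negative eigenvalues, where $1\le q\le p\le r$. Put $M=D_p+p\log(er/p)/\log(2p/q)$, where $D_p$ is within a factor two of the dimension of the set of elements of rank $p$. We prove that $M/9$ measurements are necessary. We also show that $O(M+p^2)$ suitably designed measurements suffice, as do $O_\epsilon(M\log^\epsilon(2p/q))$ for each $\epsilon>0$. This determines the optimal order when $M\ge p^2$, and up to a factor subpolynomial in $\log(2p/q)$ in all cases. Recovery conditions that ignore signs require order $D_p+p\log(er/p)$ measurements, so they can be wasteful by an unbounded factor, even when both signs occur.

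**Keywords:** Euclidean Jordan algebra, inertia, nuclear norm minimization, null space property, $s$-goodness, neighborly polytope

## 1 Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, and let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear. Kong, Sun, Tao and Xiu [20] studied the recovery of a low-rank element $x$ by the program

$$\min\ \|z\|_*\quad\text{s.t.}\quad \mathcal Az=\mathcal Ax. \tag{1}$$

They call $\mathcal A$ *$s$-good* if every $x$ of rank at most $s$ is the unique solution of (1). They characterize this by the null space property (NSP), and derive it from a restricted isometry property (RIP). For vectors and matrices, sharp RIP constants were found by Cai and Zhang [5].

These conditions depend on $x$ only through its rank. An element of a Jordan algebra also has an *inertia*, which records the numbers $I^+(x)$ and $I^-(x)$ of its positive and negative eigenvalues. We call $\mathcal A$ *$(p,q)$-good* if every $x$ with $I^+(x)\le p$ and $I^-(x)\le q$ is the unique solution of (1). Let $m(\mathcal V;p,q)$ be the least $m$ for which such a map exists. By symmetry we may take $q\le p$.

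For $\mathcal V=\mathbb R^r$ the two extreme cases are classical. When $q=0$, cyclic polytopes give $m\le2p+1$ for every $r$; see Donoho and Tanner [9], and [19, 22] for positive semidefinite matrices. When $q=p$, the optimal order is $p\log(er/p)$, by Linial and Novik [21] and Foucart, Pajor, Rauhut and Ullrich [12]. Gaussian matrices gain nothing from a small $q$. Their distribution is invariant under sign changes of the columns, and they need this order already for a single signal [1]. Juditsky, Kılınç Karzan and Nemirovski [16] treat signs that are known on specified coordinates, whereas (1) receives no such information. We know of no earlier upper bound of smaller order than $p\log(er/p)$ for any $q\ge1$.

For $1\le q\le p\le r$, write

$$L=\log\frac{er}{p},\qquad E=\log\frac{2p}{q},\qquad M=D_p+\frac{pL}{E}. \tag{2}$$

The dimension count $D_p$ is defined in Section 2 and equals $p$ for $\mathbb R^r$. We prove that, for every $\mathcal V$ and every $\epsilon>0$,

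$$\frac M9\ \le\ m(\mathcal V;p,q)\ \le\ \min\Big\{C(M+p^2),\ C_\epsilon\min(L,E)^\epsilon M\Big\}. \tag{3}$$

For example, when $r\ge(2p)^p$, allowing one negative entry in $\mathbb R^r$ raises the cost from at most $2p+1$ to order exactly $p\log r/\log(2p)$. When $r=p^2$ and $q\le\sqrt p$, ordinary $\ell_1$-minimization succeeds with $p(\log p)^{o(1)}$ measurements, although $(p+q)$-goodness needs order $p\log p$. The maps that we construct also give stable recovery.

The lower bound adapts the volume arguments of [12, 21] and of Do Ba, Indyk, Price and Woodruff [8]. Most of the work lies in the upper bounds, which combine two constructions.

- The first lifts $\mathcal V$ to symmetric matrices and compresses the lift. Quadratic lifts are an established source of neighborliness [11, 18], and the role of the trace in stable semidefinite recovery is explained in [17]. Our embeddings are a real, quantitative form of subspace designs [14].
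- The second superimposes tests at many scales of a binary forest. It draws on dyadic search [7], model-based compressed sensing [4] and list-disjunct hashing [15].

A related trade-off between dimension and separation margin is studied for retrieval models in [3].

Section 2 fixes notation and gives the facts we need about random maps. Section 3 introduces a one-sided null space property and constructs maps that satisfy it. Section 4 proves (3), and Section 5 states what remains open.

## 2 Preliminaries

The letter $C$ denotes absolute constants, which may change from line to line, and $C_\epsilon$ depends only on $\epsilon$. Logarithms are natural. The *size* of a linear map is its number of measurements.

### 2.1 Euclidean Jordan algebras

We refer to [10] for the general theory. We use the trace inner product, so that $\|x\|$ and $\|x\|_*$ are the $\ell_2$-norm and the $\ell_1$-norm of the decreasingly ordered eigenvalue vector $\lambda(x)$. Write $x=x_+-x_-$, where $x_+$ and $x_-$ are orthogonal elements of the cone of squares $K$. Rank is subadditive [20, Theorem 2.4], and by [2, Theorem 3.6.4],

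$$\|x-y\|_*\ge\|\lambda(x)-\lambda(y)\|_1. \tag{4}$$

Let $\sigma_k(x)$ be the sum of the absolute eigenvalues of $x$ with the $k$ largest omitted. Order the spectral decomposition of $x$ by decreasing absolute eigenvalue, and cut it into consecutive sums $x^0,x^1,\dots$ of $k$ terms. We call these the *$k$-pieces* of $x$. Since $\|x^j\|\le\|x^{j-1}\|_*/\sqrt k$,

$$\sum_{j\ge1}\|x^j\|\le\frac{\|x\|_*}{\sqrt k},\qquad \sum_{j\ge2}\|x^j\|\le\frac{\sigma_k(x)}{\sqrt k}. \tag{5}$$

Once $p$ and $h\in\mathcal V$ are given, we split the spectral decomposition of $h_-$ to write

$$h=h_+-a-b,\qquad a,b\in K,\quad \operatorname{rank}a\le p,\quad \operatorname{tr}b=\sigma:=\sigma_p(h_-). \tag{6}$$

Decompose $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_N$ into simple ideals of ranks $r_i$, and let $x_i$ be the component of $x$ in $\mathcal V_i$. Put

$$d_i=\frac{\dim\mathcal V_i}{r_i}=1+\frac{f_i(r_i-1)}2\ge\frac{r_i+1}2,$$

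where $f_i\ge1$ is the Peirce constant. If $r_i\ge4$, then $\mathcal V_i$ consists of the Hermitian matrices over the reals, the complex numbers or the quaternions, with $f_i=1,2,4$ respectively.

A *pattern* is a sequence of integers $0\le k_i\le r_i$. Its *total* is $\sum k_i$ and its *cost* is $\sum k_id_i$. An element $x$ *fits* the pattern if $\operatorname{rank}x_i\le k_i$ for all $i$. Let $D_k=D_k(\mathcal V)$ be the largest cost of a pattern of total at most $k$. Then $D_{jk}\le jD_k$, and $D_k\ge k$ for $k\le r$. Counting subsets of a Jordan frame shows that at most $(e+r/k)^{2k}$ patterns have total at most $k$.

### 2.2 Isometries with large distortion

The next lemma is the usual net argument, with a parameter $T$ that trades distortion for size.

**Lemma 2.1** *Let $\mathcal P$ be a nonempty family of patterns of cost at most $D$, where $D\ge1$. If $T\ge1$ and $m\ge16D+T^{-1}\log|\mathcal P|$, there is a linear map $\mathcal G:\mathcal V\to\mathbb R^m$ such that*

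$$e^{-CT}\|x\|\le\|\mathcal Gx\|\le\|x\|$$

*whenever $x$ fits a pattern in $\mathcal P$.*

**Proof.** Let $0<\delta\le1$ and $k_i\ge1$. The unit elements of $\mathcal V_i$ of rank at most $k_i$ have a $\delta$-net with at most $(9/\delta)^{3k_id_i}$ points. For $r_i\le3$ this follows from $\dim\mathcal V_i\le3d_i$. For $r_i\ge4$, take $\delta/3$-nets for the eigenvalue vector and, in operator norm, for the eigenvector matrix, as in [6, Lemma 3.1]. This gives the exponent $k_i(f_ir_i+1)\le3k_id_i$.

Combine these nets, at radius $\delta/2$, with a $\delta/2$-net for the vector $(\|x_i\|)_i$. Taking the union over $\mathcal P$, we get a $\delta$-net for the set $\Sigma$ of all unit elements in question, with at most

$$|\mathcal P|(18/\delta)^{4D}\le e^{Tm}(18/\delta)^{m/4}$$

points. Each $x\in\Sigma$ has a net point $x'$ within distance $\delta$ that fits the same pattern. So $x-x'$ is a sum of two elements that fit this pattern and have norm at most $\delta$.

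Let $G$ have independent standard Gaussian entries. For a unit $x$,

$$\Pr(\|Gx\|>\sqrt m+t)\le e^{-t^2/2},\qquad \Pr(\|Gx\|\le\theta\sqrt m)\le(2\theta)^m.$$

Take $\delta=1/4$ and $t=3\sqrt{Tm}$. With probability greater than $1/2$, the number $U=\sup_\Sigma\|Gx\|$ satisfies $U\le4\sqrt{Tm}+U/2$, so $U\le8\sqrt{Tm}$.

Next take $\delta=\theta/(32\sqrt T)$. The probability that some net point has $\|Gx'\|\le\theta\sqrt m$ is at most

$$\big[2\theta e^T(576\sqrt T/\theta)^{1/4}\big]^m,$$

which is less than $1/2$ for $\theta=e^{-CT}$ with $C$ large. Thus some $G$ satisfies $\theta\sqrt m/2\le\|Gx\|\le8\sqrt{Tm}$ on $\Sigma$. Rescale it. $\square$

**Lemma 2.2** *For every integer $k\ge1$ and every $T\ge1$, there is a map $\mathcal G$ of size at most $C(D_k+T^{-1}k\log(e+r/k))$ such that, for all $x\in\mathcal V$,*

$$\|\mathcal Gx\|\le\|x\|_*,\qquad \|x\|\le e^{CT}\big(\|\mathcal Gx\|+\sigma_k(x)/\sqrt k\big).$$

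*In particular, $\mathcal Gx=0$ implies $\|x\|_*+\sqrt k\|x\|\le e^{CT}\sigma_k(x)$.*

**Proof.** Apply Lemma 2.1 to all patterns of total at most $2k$. The first inequality follows from the spectral decomposition. For the $k$-pieces of $x$ we have

$$e^{-CT}\|x^0+x^1\|\le\|\mathcal Gx\|+\sum_{j\ge2}\|x^j\|.$$

Now use (5) and $\|x\|_*\le\sqrt k\|x\|+\sigma_k(x)$. $\square$

**Corollary 2.3** *For $1\le s\le r$, there is a map $\mathcal B$ of size at most $C(D_s+s\log(er/s))$ such that*

$$\|\mathcal Bx\|\le\|x\|_*\le C\sqrt s\,\|\mathcal Bx\|+3\sigma_s(x_-)\qquad(x\in\mathcal V). \tag{7}$$

*Moreover, $\mathcal Bx=0$ implies $\operatorname{tr}x=0$ and $\sqrt s\|x\|\le\frac12\sigma_s(x_-)$.*

**Proof.** In Lemma 2.2, take $T=1$ and let $k$ be a large constant multiple of $s$. Put $\mathcal Bx=\frac12(\operatorname{tr}x,\mathcal Gx)$. Then

$$\sqrt s\|x\|\le C\sqrt s\|\mathcal Bx\|+\tfrac18\|x\|_*.$$

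Also $\|x\|_*=\operatorname{tr}x+2\operatorname{tr}x_-\le|\operatorname{tr}x|+2\sqrt s\|x\|+2\sigma_s(x_-)$. These two inequalities give the assertions. $\square$

## 3 Recovery Conditions

### 3.1 One-sided null space property

**Definition 3.1** *A map $\mathcal A$ satisfies $\mathrm{NSP}^-(p,\Gamma)$, where $\Gamma\ge1$, if every $h\in\mathrm{Null}(\mathcal A)$ has $\operatorname{tr}h=0$ and $\|h\|_*\le\Gamma\sigma_p(h_-)$.*

The next two lemmas show that, for $(p,q)$-goodness, we can afford a constant $\Gamma$ as large as a small power of $p/q$.

**Lemma 3.2** *Let $q\ge1$. Suppose that every $h\in\mathrm{Null}(\mathcal A)$ satisfies*

$$\operatorname{tr}h=0,\qquad \sqrt q\,\|h\|\le\tfrac12\sigma_p(h_-). \tag{8}$$

*Then, for every $x\in\mathcal V$, each solution $\hat x$ of (1) satisfies*

$$\|\hat x-x\|\le\frac{\sigma_p(x_+)+\sigma_q(x_-)}{\sqrt q}. \tag{9}$$

*In particular, $\mathcal A$ is $(p,q)$-good.*

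**Proof.** Let $x'$ be the first $p$-piece of $x_+$ minus the first $q$-piece of $x_-$. Then $\delta=\|x-x'\|_*$ is the numerator in (9). Put $h=\hat x-x$ and $\mu=-\lambda(-h)$. Let $P$, $Q$ and $R$ index the positive, negative and zero entries of $\lambda(x')$. By (4), the identity $\sum\mu_j=0$, and (8),

$$\begin{aligned}
\|x'+h\|_*-\|x'\|_*&\ge\sum_P\mu_j-\sum_Q\mu_j+\sum_R|\mu_j|\\
&=2\sum_{j\notin P}(\mu_j)_--2\sum_{j\in Q}(\mu_j)_+\\
&\ge2\sigma_p(h_-)-2\sqrt q\|h\|\ \ge\ 2\sqrt q\|h\|.
\end{aligned}$$

On the other hand, $\|x'+h\|_*\le\|\hat x\|_*+\delta\le\|x'\|_*+2\delta$. $\square$

**Lemma 3.3** *Let $1\le p\le r$ and $T\ge1$. Suppose that $\sigma_{25p}(h)\le\Gamma\sigma_p(h_-)$ on $\mathrm{Null}(\mathcal A)$. By appending at most $C(D_p+pL/T)$ measurements, we can ensure that every null element satisfies*

$$\operatorname{tr}h=0,\qquad \|h\|_*+\sqrt p\,\|h\|\le e^{CT}\Gamma\sigma_p(h_-).$$

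**Proof.** Append the trace and the map of Lemma 2.2 with $k=25p$. $\square$

### 3.2 Lifting to symmetric matrices

**Lemma 3.4** *Let $s,n,n_1,\dots,n_N$ be positive integers with $n\ge4s$ and $n\ge16\max n_i$. Put $\rho=2^{-22}N^{-16/n}$. There are isometries $R_i:\mathbb R^{n_i}\to\mathbb R^n$ such that, for every orthogonal projection $\Pi$ of corank $s$, the matrix $\bigoplus_iR_i^T\Pi R_i$ has fewer than $2s$ eigenvalues below $\rho^2$.*

**Proof.** Choose the $R_i$ independently and uniformly. A *system* consists of indices $i(1),\dots,i(2s)$ and unit vectors $u_j\in\mathbb R^{n_{i(j)}}$, where vectors with the same index are orthogonal. The systems have a $\rho$-net, in the maximum of the Euclidean norms, with at most $N^{2s}(3/\rho)^{sn/8}$ members.

If the conclusion fails, then some system in the net has $\|\Pi y_j\|\le2\rho$ for all $j$, where $y_j=R_{i(j)}u_j$. Consider the matrix with columns $y_j$. The squares of its $s$ largest singular values sum to at most $2s$. Since $I-\Pi$ has rank $s$, the squares of the other $s$ sum to at most $8s\rho^2$. By the arithmetic-geometric mean inequality, the product of all the singular values is at most $(4\rho)^s$. This product equals $\prod_j\beta_j$, where

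$$\beta_j=\operatorname{dist}\big(y_j,\operatorname{span}(y_1,\dots,y_{j-1})\big).$$

Fix a system and condition on $y_1,\dots,y_{j-1}$. Then $y_j$ is uniform on the unit sphere of the space $F$ orthogonal to the earlier vectors with the same index. The number $\beta_j$ is the length of its projection onto a subspace $F_1\subseteq F$ of dimension at least $n/2$.

Replacing the sphere by the ball can only increase $\Pr(\beta_j\le t)$. The product of the unit balls of $F_1$ and $F\ominus F_1$ lies in the ball of radius $\sqrt2$. Comparing volumes gives $\Pr(\beta_j\le t)\le(2t)^{n/2}$ for $t\le1$. Hence the conditional expectation of $\beta_j^{-n/4}$ is at most $1+2^{n/2}\le2^n$.

By Markov's inequality and a union bound, the probability of failure is at most

$$N^{2s}(3/\rho)^{sn/8}(4\rho)^{sn/4}2^{2sn}=(3/4)^{sn/8}<1.\qquad\square$$

**Theorem 3.5** *For $1\le p\le r$ and $T\ge1$, there is a map on $\mathcal V$ of size at most $C(D_p+p^2+pL/T)$ that satisfies $\mathrm{NSP}^-(p,e^{CT})$.*

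**Proof.** Define $\iota_i:\mathcal V_i\to\mathbb S^{n_i}$ as follows. If $r_i\le3$, take $n_i=1$ and $\iota_i=\operatorname{tr}$. Otherwise take $n_i=f_ir_i$, and let $\iota_i(x_i)$ be $1/f_i$ times the real matrix representing $x_i$. The map $\iota=\bigoplus\iota_i$ preserves positivity and trace. For $x\in K$,

$$\operatorname{rank}\iota(x)\le4\operatorname{rank}x,\qquad \sigma_{3k}(x)\le\sigma_k(\iota(x)).$$

Apply Lemma 3.4 with

$$s=4p,\qquad n=16\max\{p,n_1,\dots,n_N\}+\lceil T^{-1}\log r\rceil.$$

Then $\rho^{-1}\le e^{CT}$. If $r_i\ge p$, then $D_p\ge pr_i/2$. Also $\log r\le L+p$. Therefore $pn\le C(D_p+p^2+pL/T)$.

Put $\Phi(x)=\sum_iR_i\iota_i(x_i)R_i^T$. Let $\mathcal B$ be the map of Corollary 2.3 on $\mathbb S^n$, of order $s$. It has size at most $Cpn$.

Suppose that $\mathcal B\Phi(h)=0$. Use (6) and put $H=\Phi(h)$. We have $-H\preceq\Phi(a)+\Phi(b)$ and $\operatorname{rank}\Phi(a)\le s$. Weyl's inequalities give $\sigma_s(H_-)\le\sigma$, so $\|H\|_*\le3\sigma$ by (7).

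Choose a projection $\Pi$ of corank $s$ that annihilates $\Phi(a)$. By Lemma 3.4 and Ky Fan's maximum principle,

$$\rho^2\sigma_{8p}(\iota(h_+))\le\operatorname{tr}(\Pi\Phi(h_+))=\operatorname{tr}(\Pi H)+\operatorname{tr}(\Pi\Phi(b))\le4\sigma.$$

Thus $\sigma_{25p}(h)\le\sigma_{24p}(h_+)+\sigma\le(1+4\rho^{-2})\sigma$. Lemma 3.3 completes the proof. $\square$

### 3.3 A recursive construction for vectors

To remove the term $p^2$, we first work in $\mathbb R^n$. The next lemma builds matrices of every order from matrices of small order. Its idea is to test each part of a tree at a larger weight than the smaller parts inside it. A test that sees few negative entries then dominates all the tests within its range, so that only a few tests remain significant.

**Lemma 3.6** *Let $T=2^J\ge2$, and let $w\ge1$ be an integer. Suppose that, for all $\ell,k\in\{1,2,4,\dots\}$ with $\ell k\le T$, some matrix with $2^\ell$ columns and at most $wk$ rows satisfies $\mathrm{NSP}^-(k,e^{w\ell})$. Then, for every $p\ge1$, some matrix with $p2^T$ columns and at most $w'p$ rows satisfies $\mathrm{NSP}^-(p,e^{w'T})$. Here $w'=C_1J^2w$, and the integer $C_1$ is an absolute constant.*

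**Proof.** *Step 1: Normalizing the tests.* Put $\Gamma_\ell=2wTe^{w\ell}$. We can choose matrices $B_{\ell,k}$ with at most $wk$ rows such that

$$\|B_{\ell,k}x\|_1\le\|x\|_1\le\Gamma_\ell\big(\|B_{\ell,k}x\|_1+\sigma_k(x_-)\big). \tag{10}$$

Indeed, let $\Delta(x)$ be the $\ell_1$-distance from $x$ to the null space of the given matrix. Since $x\mapsto\sigma_k(x_-)$ is $1$-Lipschitz in $\ell_1$,

$$\|x\|_1\le(1+e^{w\ell})\Delta(x)+e^{w\ell}\sigma_k(x_-).$$

An Auerbach basis of the quotient space gives at most $wk$ coordinates $\xi(x)$ with $\|\xi(x)\|_\infty\le\Delta(x)\le\|\xi(x)\|_1$. Take $B_{\ell,k}=\xi/(wk)$.

*Step 2: Cells and stages.* Index the entries of $h\in\mathbb R^{p2^T}$ by the leaves of $p$ complete binary trees of depth $T$. For a node $v$, let $h(v)$ be the sum of the entries below $v$.

A *cell* of length $\ell$ is a pair $(I,v)$. Here $\ell$ is a power of two, $I=[t,t+\ell]\subseteq[0,T]$ with $\ell\mid t$, and $v$ is a node of depth $t$. Let $h_{I,v}\in\mathbb R^{2^\ell}$ list the values $h(u)$ at the descendants $u$ of $v$ of depth $t+\ell$. For $\ell<T$, the *parent* of the cell is $(I',v')$, where $I'\supset I$ is the dyadic interval of length $2\ell$, and $v'$ is $v$ or its ancestor at the starting depth of $I'$.

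A *stage* is a pair $(I,k)$, where $k\le T/\ell$ is a power of two. Order the stages by increasing $t$, then by decreasing $\ell$, then by increasing $k$. At most $(J+1)T/\ell\le T^2$ stages have length $\ell$.

We will choose numbers $\eta_\ell\in(0,1)$. Let $\omega_{I,k}$ be the product of the numbers $\eta_{\ell'}$ over all stages up to and including $(I,k)$, where $\ell'$ is the length of the stage. Thus $\omega_{I,k}\le\eta_\ell$, and $\omega_{I,k}$ is at most $\eta_\ell$ times the weight of any earlier stage. Define

$$z_\ell(h)=\big(\omega_{I,k}B_{\ell,k}h_{I,v}\big)_{I,k,v},$$

where $I$ runs over the intervals of length $\ell$.

*Step 3: Compression.* Group the coordinates of $z_\ell$ by parent cell, or by root when $\ell=T$. There are at most $p2^T$ groups, each with at most $2^{\ell+2}wT$ coordinates. Put

$$g=\lfloor2p\ell/T\rfloor,\qquad k_0=16wp,\qquad \tau=w\ell+J.$$

Let $\mathcal F_\ell$ be the family of sets of at most $k_0$ coordinates that meet at most $g$ groups. We claim that some matrix $G_\ell$ with at most $Cwp$ rows satisfies

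$$\|z\|_1\le\Theta_\ell\|z_{S^c}\|_1\qquad(G_\ell z=0,\ S\in\mathcal F_\ell), \tag{11}$$

with $\Theta_\ell=e^{C\tau}$.

If $g=0$, then $S$ is empty and no rows are needed. Otherwise $g\ge p/T$ and $g\le k_0$, so

$$\log|\mathcal F_\ell|\le g\log(eT2^T)+k_0\log(e2^{\ell+2}wT)\le Ck_0\tau.$$

Apply Lemma 2.1, with parameter $\tau$, to the unions of two members of $\mathcal F_\ell$. Every set of at most $g$ coordinates belongs to $\mathcal F_\ell$. Hence, if $G_\ell z=0$ and $y^0,y^1,\dots$ are the $g$-pieces of $z_{S^c}$, then

$$e^{-C\tau}\|z_S+y^0\|_2\le\sum_{j\ge1}\|y^j\|_2\le\|z_{S^c}\|_1/\sqrt g.$$

Since $k_0/g\le16wT$, this proves (11).

The matrices $G_\ell$ do not depend on the weights. We now set

$$\eta_\ell=(6T^3\Gamma_{2\ell}\Theta_\ell)^{-1}.$$

Our measurements are the values $h(v)$ at the roots and the vectors $G_\ell z_\ell(h)$. There are at most $CJwp$ of them.

*Step 4: The significant coordinates.* Let $h$ be a null vector. Choose $p$ leaves outside which the negative entries have total modulus $\sigma=\sigma_p(h_-)$. Mark these leaves and their ancestors. Let $\sigma(v)$ be the total modulus of the negative entries at unmarked leaves below $v$. At each depth, these numbers sum to $\sigma$.

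The *load* $n(I,v)$ of a cell is the number of marked nodes indexing $h_{I,v}$. If $n(I,v)\le k$, then $\sigma_k((h_{I,v})_-)\le\sigma(v)$. Call the cell *heavy* if $n(I,v)>T/\ell$.

Fix $\ell$, and sum $n(I,v)-1$ over the cells of length $\ell$ with $v$ marked. The sum telescopes to the number of marked leaves minus the number of marked roots, so it is at most $p$. Consequently there are at most $p\ell/T$ heavy cells of length $\ell$, and their total load is at most $2p$. Their children have total load at most $4p$.

Let $S_\ell$ consist of the coordinates belonging to triples $(I,k,v)$ such that $k<2n(I,v)$ and either $\ell=T$ or the parent of $(I,v)$ is heavy. A cell of load $n$ contributes at most $4wn$ coordinates. Therefore $S_\ell\in\mathcal F_\ell$.

*Step 5: The remaining coordinates.* Put

$$Y_{I,k}=\sum_v\|B_{\ell,k}h_{I,v}\|_1,\qquad Z=\sum_\ell\|z_\ell(h)\|_1=\sum_{I,k}\omega_{I,k}Y_{I,k}.$$

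Let $\delta_t$ be the sum of $|h(v)|$ over the nodes of depth $t$. Then $\delta_0=0$. Since $\sigma_T$ vanishes on $\mathbb R^2$, (10) gives

$$\delta_t\le\Gamma_1Y_{[t-1,t],T}\qquad(1\le t\le T). \tag{12}$$

Fix a stage $(I,k)$ with $I=[t,t+\ell]$. Every $v$ whose coordinates lie outside $S_\ell$ falls into one of three cases.

*Case 1: The load is zero.* Then $\|h_{I,v}\|_1\le h(v)+2\sigma(v)$. The sum over these $v$ is at most $\delta_t+2\sigma$.

*Case 2: The load is between $1$ and $k/2$.* By (10), the sum of $\|h_{I,v}\|_1$ over these $v$ is at most $\Gamma_\ell(Y_{I,k/2}+\sigma)$.

*Case 3: The parent is not heavy.* For a fixed parent $(I',v')$, the sum of $\|h_{I,v}\|_1$ over its children with interval $I$ is at most $\|h_{I',v'}\|_1$. By (10), the sum over all these $v$ is at most $\Gamma_{2\ell}(Y_{I',T/(2\ell)}+\sigma)$.

After we substitute (12), every stage appearing in these bounds precedes $(I,k)$. So the stage $(I,k)$ contributes at most $3\eta_\ell\Gamma_{2\ell}(Z+\sigma)$ to the $\ell_1$-norm of $z_\ell(h)$ outside $S_\ell$. By (11),

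$$\|z_\ell(h)\|_1\le3T^2\Theta_\ell\eta_\ell\Gamma_{2\ell}(Z+\sigma)=\frac{Z+\sigma}{2T}.$$

There are $J+1\le T$ lengths. Summing over them gives $Z\le\sigma$.

Finally, let $\omega$ be the weight of the last stage. By (12), $\|h\|_1=\delta_T\le\Gamma_1\sigma/\omega$, and

$$\log\frac{\Gamma_1}{\omega}\le C\sum_\ell\frac{(J+1)T}{\ell}(w\ell+J)\le CJ^2wT.$$

The root measurements give $\operatorname{tr}h=0$. $\square$

**Proposition 3.7** *Let $\epsilon>0$, $T=2^J\ge2$ and $p\ge1$. Some matrix with $p2^T$ columns and at most $C_\epsilon T^\epsilon p$ rows satisfies $\mathrm{NSP}^-(p,\exp(C_\epsilon T^{1+\epsilon}))$.*

**Proof.** Fix an integer $\beta\ge1$. We show by induction on $J$ that the conclusion of Lemma 3.6 holds with

$$w'=C_2\,2^\beta(C_1J^2)^{\lceil J/\beta\rceil},$$

where $C_2$ is a large absolute integer. It suffices to verify the hypothesis of that lemma with $w=w'/(C_1J^2)$. Let $\ell=2^j$ and $\ell k\le T$.

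- If $k\ge2^\ell$, use the identity matrix.
- If $k<2^\ell$ and $k\le2^\beta$, apply Theorem 3.5 to $\mathbb R^{2^\ell}$ with order $k$ and parameter $\ell$. This gives at most $C2^\beta k$ rows and constant $e^{C\ell}$.
- Otherwise $1\le j<J-\beta$. Apply the induction hypothesis with depth $\ell$ and order $k$, and keep only $2^\ell$ columns.

This completes the induction. For a given $J$, choose $\beta=\lceil\epsilon J/2\rceil$. Then $w'\le2C_2T^{\epsilon/2}(C_1J^2)^{1+2/\epsilon}\le C_\epsilon T^\epsilon$. $\square$

### 3.4 General algebras

**Theorem 3.8** *Let $\epsilon>0$, and let $T=2^J$ satisfy $4\le T\le p\le r$. There is a map on $\mathcal V$ of size at most $C_\epsilon T^\epsilon(D_p+pL/T)$ that satisfies $\mathrm{NSP}^-(p,\exp(C_\epsilon T^{1+\epsilon}))$.*

**Proof.** We stack three families of measurements, all chosen independently of $h$. Let $h$ lie in their common null space and use (6). For a set $U$ of indices, write $h_U=\sum_{i\in U}h_i$.

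*Step 1: Reduction to $2p$ ideals.* Let $\nu=\lceil12L/T\rceil$. There are maps $\pi_1,\dots,\pi_\nu:\{1,\dots,N\}\to\{1,\dots,p2^T\}$ with the following property. Whenever $|P|\le p$, fewer than $p$ indices $i\notin P$ satisfy $\pi_l(i)\in\pi_l(P)$ for at least half of the values of $l$.

To see this, choose the maps at random and condition on their values on $P$. The events for different $i$ are independent, and each has probability at most $2^\nu2^{-T\nu/2}\le2^{-3L}$. A union bound over $P$ and $p$ further indices gives a failure probability of at most $e^{2pL}2^{-3pL}<1$.

Define $y^{(l)}\in\mathbb R^{p2^T}$ by $y^{(l)}_u=\sum_{\pi_l(i)=u}\operatorname{tr}h_i$. Measure each $y^{(l)}$ with the matrix of Proposition 3.7, whose constant we call $\Gamma$. This takes at most $C_\epsilon T^\epsilon p\nu$ measurements. By (6) we have $\sigma_p(y^{(l)}_-)\le\sigma$, so $\|y^{(l)}\|_1\le\Gamma\sigma$.

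Let $P=\{i:a_i\ne0\}$. For $i\notin P$ we have $\|h_i\|_*=\operatorname{tr}h_i+2\operatorname{tr}b_i$. Hence

$$\sum_{i:\ \pi_l(i)\notin\pi_l(P)}\|h_i\|_*\le(\Gamma+2)\sigma.$$

Averaging over $l$ gives a set $U_0$ with $|U_0|\le2p$ and

$$\|h_{U_0^c}\|_*\le2(\Gamma+2)\sigma. \tag{13}$$

*Step 2: Reduction to $p/T$ ideals.* For $j\ge1$ let $U_j=\{i:\operatorname{rank}a_i>2^{j-1}\}$. Then $|U_j|\le k_j:=\lfloor2p/2^j\rfloor$ for all $j\ge0$.

Fix $0\le j\le J$. Let $\mathcal B_i$ be the map of Corollary 2.3 on $\mathcal V_i$, of order $s_i=\min(2^j,r_i)$. Its size $m_i$ satisfies $2\le m_i\le Cs_id_i$. Regard $y=((0,\mathcal B_ih_i))_i$ as an element of the product $\mathcal V'$ of the Lorentz algebras $\mathbb R\oplus\mathbb R^{m_i}$. Its eigenvalues are $\pm\|\mathcal B_ih_i\|$.

Measure $y$ with the map of Lemma 2.2 on $\mathcal V'$, with $k=2k_j$ and parameter $T$. Any $2k_j$ of the numbers $s_i$ sum to at most $4p$, so $D_{2k_j}(\mathcal V')\le CD_{4p}$. This map therefore has size at most $C(D_p+pL/T)$. It gives

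$$\sum_i\|\mathcal B_ih_i\|\le e^{CT}\sum_{i\notin U_j}\|\mathcal B_ih_i\|\le e^{CT}\|h_{U_j^c}\|_*.$$

For $i\notin U_{j+1}$ we have $\sigma_{s_i}((h_i)_-)\le\operatorname{tr}b_i$. Since $s_i\le T$, (7) yields

$$\|h_{U_{j+1}^c}\|_*\le e^{CT}\|h_{U_j^c}\|_*+3\sigma.$$

Put $U=U_{J+1}$ and $g=\lfloor p/T\rfloor\ge1$. Iterating from (13), we obtain

$$|U|\le g,\qquad \|h_{U^c}\|_*\le e^{CJT}\Gamma\sigma. \tag{14}$$

*Step 3: The remaining ideals.* Let $k\ge p$ be a constant multiple of $p$, fixed below. Consider the patterns of total at most $2k$ with at most $2g$ nonzero entries. The logarithm of their number is at most

$$C\big(k+g\log(e+r/g)\big)\le C(k+pL/T).$$

Append the trace and the map of Lemma 2.1 for these patterns, with parameter $1$. This takes at most $C(D_k+k+pL/T)$ measurements.

Cut $h_U$ into $k$-pieces and $h_{U^c}$ into $g$-pieces. The sum of the two leading pieces fits one of the patterns. By (5), with $C_3$ independent of $k$,

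$$\|h\|\le C_3\big(\|h\|_*/\sqrt k+\|h_{U^c}\|_*/\sqrt g\big).$$

Since $\operatorname{tr}h=0$, we also have $\|h\|_*\le2\sqrt p\|h\|+2\sigma$. Taking $k=\lceil16C_3^2\rceil p$ gives

$$\|h\|_*\le C\sqrt T\,\|h_{U^c}\|_*+4\sigma.$$

Together with (14) and $J\le C_\epsilon T^\epsilon$, this proves both the bound on the constant and the bound on the size. $\square$

## 4 Exact and Stable Recovery

In this section $1\le q\le p\le r$, and $L$, $E$, $M$ are as in (2).

**Theorem 4.1** *Every $(p,q)$-good map $\mathcal A:\mathcal V\to\mathbb R^m$ has $m\ge M/9$.*

**Proof.** Choose an idempotent $c$ of rank $p$ whose pattern $(k_i)$ has cost $D_p$. The sum $W$ of the Peirce spaces $V(c,1)$ and $V(c,\frac12)$ has dimension

$$\sum_ik_i\Big(1+\frac{f_i(2r_i-k_i-1)}2\Big),$$

which lies between $D_p$ and $2D_p$. Let $\mathbf e$ be the identity and $\mathcal Q$ the quadratic representation. The map $z\mapsto\mathcal Q(\mathbf e+z)c$ has derivative $z\mapsto2z\circ c$ at the origin, so it is injective near the origin of $W$. Its values there have the inertia of $c$, because quadratic representations of invertible elements preserve inertia [13, Theorem 11]. The map $\mathcal A$ is injective on these values. Invariance of domain gives $m\ge D_p\ge p$.

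Suppose next that $r>4p$. By [12, Lemma 2.3], there is a family of at least $(r/(4p))^{p/2}$ subsets of $\{1,\dots,r\}$, each with $p$ elements, any two of which share fewer than $p/2$ elements. Fix a Jordan frame $c_1,\dots,c_r$ and write $c_P=\sum_{i\in P}c_i$. Give $\mathcal A(\mathcal V)$ the quotient norm

$$|y|=\min\{\|x\|_*:\mathcal Ax=y\}.$$

Let $P\ne P'$ belong to the family, and choose $Q\subseteq P'\setminus P$ with $q'=\lceil q/2\rceil$ elements. Goodness gives $|\mathcal A(c_P-c_Q)|=p+q'$, while $|\mathcal A(c_{P'}-c_Q)|\le p-q'$. So the points $\mathcal Ac_P$ lie in the ball of radius $p$ and have mutual distances at least $q$. Comparing volumes,

$$(r/(4p))^{p/2}\le(1+2p/q)^m\le e^{2Em}.$$

Thus $p\log(r/(4p))\le4Em$, and this also holds when $r\le4p$. Since $\log(4e)\le4E$, we get $pL/E\le4m+4p\le8m$. $\square$

**Theorem 4.2** *For every $\epsilon>0$, there is a $(p,q)$-good map on $\mathcal V$ of size at most*

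$$\min\big\{C(M+p^2),\ C_\epsilon\min(L,E)^\epsilon M\big\}$$

*for which the error bound (9) holds for all $x\in\mathcal V$.*

**Proof.** By Lemma 3.2, it suffices to obtain (8). Put $t=\min(L,E)$. Since $D_p\ge p$, we have $pL/t\le M$. Corollary 2.3 with $s=p$ therefore gives (8) with size at most $CtM$. So we may assume that $t$ exceeds an absolute constant when proving the first bound, and a constant depending on $\epsilon$ when proving the second.

Suppose that a map satisfies $\mathrm{NSP}^-(p,\Gamma)$, and extend it by Lemma 3.3 with parameter $T$. For $E\ge5$ we have $e^{E/4}\le\frac12\sqrt{p/q}$. Hence (8) holds as soon as

$$CT+\log\Gamma\le E/4. \tag{15}$$

For the first bound, use Theorem 3.5 with $T$ a sufficiently small constant multiple of $E$. Then (15) holds, and the size is at most $C(M+p^2)$.

For the second bound, let $T$ be the largest power of two with $T^{1+\epsilon}\le t/C_\epsilon'$, where $C_\epsilon'$ is sufficiently large. Since $t$ is large and $t\le\log(2p)$, we have $4\le T\le p$. Theorem 3.8 gives (15), with size at most

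$$C_\epsilon t^\epsilon\big(D_p+pL\,t^{-1/(1+\epsilon)}\big)\le C_\epsilon t^{2\epsilon}M.$$

Replace $\epsilon$ by $\epsilon/2$. $\square$

We can now compare recovery by inertia with recovery by rank.

**Corollary 4.3** *The following hold, with absolute implied constants.*

*(i) For every $\mathcal V$ and $2\le s\le r$, the least size of an $s$-good map has order $D_s+s\log(er/s)$.*

*(ii) If $r\ge(2p/q)^p$, then $m(\mathbb R^r;p,q)$ has order $p\log r/\log(2p/q)$.*

*(iii) Along any sequence with $1\le q\le p\le r$, we have $m(\mathbb R^r;p,q)=o(p\log(er/p))$ if and only if $p/q\to\infty$ and $r/p\to\infty$.*

**Proof.** An $s$-good map is $(\lceil s/2\rceil,\lfloor s/2\rfloor)$-good, so Theorem 4.1 gives the lower bound in (i). Corollary 2.3 and Lemma 3.2 give an $(s,s)$-good map of the stated size.

In (ii), $L$ is comparable to $\log r$ and $L\ge\frac12\log r$. Hence $pL/E\ge p^2/2$, and the first bound of Theorem 4.2 matches Theorem 4.1.

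In (iii), $M=p+pL/E$ is comparable to $pL/t$, where $t=\min(L,E)$. By (3), the ratio $m(\mathbb R^r;p,q)/(pL)$ lies between constant multiples of $t^{-1}$ and $t^{-1/2}$. $\square$

## 5 Concluding remarks

The RIP and NSP conditions of [20] imply $s$-goodness, so Corollary 4.3(i) limits what any improvement of their constants can achieve. Designing the measurements for a given inertia goes further without changing the program (1). Up to the factors in (3), it divides the term $p\log(er/p)$ by $\log(2p/q)$, and no design can do better.

We have not shown that $m(\mathcal V;p,q)=O(M)$ when $M$ is much smaller than $p^2$. The remaining factor $\min(L,E)^{o(1)}$ comes mainly from the recursion in Proposition 3.7, and we do not know whether it is necessary. Our maps are obtained probabilistically, and the constants have not been optimized.

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, and J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference, 3, 224-294 (2014)

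[2] M. Baes, Spectral Functions and Smoothing Techniques on Jordan Algebras, PhD thesis, Université Catholique de Louvain (2006)

[3] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, Is dimensionality a barrier for retrieval models?, preprint (2026); cited from memory

[4] R.G. Baraniuk, V. Cevher, M.F. Duarte, and C. Hegde, Model-based compressive sensing, IEEE Trans. Inform. Theory, 56, 1982-2001 (2010)

[5] T.T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory, 60, 122-132 (2014)

[6] E.J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, IEEE Trans. Inform. Theory, 57, 2342-2359 (2011)

[7] G. Cormode and S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms, 55, 58-75 (2005)

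[8] K. Do Ba, P. Indyk, E. Price, and D.P. Woodruff, Lower bounds for sparse recovery, Proceedings of SODA (2010)

[9] D.L. Donoho and J. Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, Proc. Natl. Acad. Sci. USA, 102, 9446-9451 (2005)

[10] J. Faraut and A. Korányi, Analysis on Symmetric Cones, Oxford University Press (1994)

[11] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver, IEEE Trans. Inform. Theory, 67, 2925-2951 (2021)

[12] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity, 26, 629-640 (2010)

[13] M.S. Gowda, J. Tao, and M. Moldovan, Some inertia theorems in Euclidean Jordan algebras, Linear Algebra Appl., 430, 1992-2011 (2009)

[14] V. Guruswami and C. Xing, List decoding Reed-Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound, Proceedings of STOC (2013)

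[15] P. Indyk, H.Q. Ngo, and A. Rudra, Efficiently decodable non-adaptive group testing, Proceedings of SODA (2010)

[16] A. Juditsky, F. Kılınç Karzan, and A. Nemirovski, Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions, Math. Program., 127, 89-122 (2011)

[17] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, Stable low-rank matrix recovery via null space properties, Inf. Inference, 5, 405-441 (2016)

[18] G. Kalai and A. Wigderson, Neighborly embedded manifolds, Discrete Comput. Geom., 40, 319-324 (2008)

[19] M. Kech, Explicit frames for deterministic phase retrieval via PhaseLift, arXiv:1508.00522

[20] L. Kong, J. Sun, J. Tao, and N. Xiu, Sparse recovery on Euclidean Jordan algebras, Linear Algebra Appl., 465, 65-87 (2015)

[21] N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, Discrete Comput. Geom., 36, 273-281 (2006)

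[22] M. Wang, W. Xu, and A. Tang, A unique "nonnegative" solution to an underdetermined system: from vectors to matrices, arXiv:1003.4778
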